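# Rectangularity and Fleet Size in Linear Mixture Distributionally Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear mixture distributionally robust Markov decision process (DRMDP) models a target domain by perturbing the weights of $d$ known basis modes. Its uncertainty set lets nature use different weights at different state-action pairs, although a target domain has one weight vector per stage. We ask how much of this extra pessimism remains when $n$ agents are deployed in the same domain, so that nature may watch all of them but must choose one weight vector for all. Let $\rho$ be the radius and $H$ the horizon. If the agents run a policy independently, its value approaches the non-rectangular value, in which nature observes nothing. The worst-case gap has order $\sqrt{\rho H/n}$ for Kullback-Leibler (KL) and $\chi^2$ balls and $\sqrt{\rho H\log d/n}$ for total variation (TV) balls. If a central controller coordinates the agents, the answer changes exponentially. For KL and $\chi^2$ balls, $\exp(\tilde\Theta(\rho H))$ agents are necessary in the worst case, and always sufficient, to come within a constant of the large-fleet value. No upper bound depends on the number of states or actions.

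## 1 Introduction

Distributionally robust reinforcement learning protects a policy against a shift in dynamics by optimizing its worst-case return over an uncertainty set. The usefulness of that protection depends on how closely the set matches the shifts that can occur.

Liu and Xu [1] consider dynamics of the form $P_h(\cdot|s,a)=\langle\phi(\cdot|s,a),\theta_h\rangle$. The basis modes $\phi_1,\dots,\phi_d$ are known, and the target weight $\theta_h$ lies in a divergence ball around a nominal weight. They obtain a Bellman equation by taking the product of these sets over all $(s,a)$. The worst kernel in the product is in general not a linear mixture model, because it uses different weights at different states.

For a single agent, this relaxation has a direct meaning. The agent occupies one state at a time, so nature can watch it and then choose one weight for the stage. That meaning is lost when many agents share a domain, as with robots in the same weather or stores facing the same demand regime. The agents occupy different states, and a weight that hurts one may help another. This leads to the following question.

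> ***How many agents must share a domain before nature gains nothing from watching them?***

With returns normalized to $[0,1]$, our contributions are as follows.

- For $n$ agents running any policy independently, watching them gains nature at most $7\sqrt{B/n}$. Here $B=\rho H$ for KL and $\chi^2$ balls, and $B=\rho H\log(ed)$ for TV balls. We prove matching lower bounds for all three divergences.
- For centrally coordinated agents, the optimal value is within $O(\sqrt{B/\log n})$ of its limit. A construction from Reed–Solomon codes shows that the gap can remain $0.8$ up to $n=\exp(\tilde\Omega(\rho H))$. Hence no bound of the form $\mathrm{poly}(\rho H)/n^{c}$ is possible.
- The first result gives a hierarchy of rectangular problems that starts at the model of [1] and converges to the non-rectangular one. For fixed $d$, $\rho H$ and accuracy, it evaluates a Markov policy under shared weights in polynomial time.

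**Notations.** We write $[H]=\{1,\dots,H\}$, $\Delta^{d-1}$ for the simplex on $[d]$, and $e_i$ for its vertices. For a law or kernel $P$, $Pf$ is the expectation of $f$. Shannon entropy is $\mathrm{Ent}$, and logarithms are natural. The letters $c,C$ denote positive absolute constants.

## 2 Related works

Rectangular uncertainty sets admit dynamic programming [2, 3], whereas robust policy evaluation over general sets is NP-hard [4]. Grand-Clément, Si and Wang [5] characterize when a set has exactly the same values as its rectangular extension. Li, Kuhn and Sutter [6] give two evaluation methods for non-rectangular sets. One is exponential in the parameter dimension, and the other has an error proportional to a measure of non-rectangularity. Mixture uncertainty sets also appear, in $s$-rectangular form, in [7]. These works concern a single agent.

The closest earlier results are the mean-field limits of Gast and Gaujal [8] and Gast, Gaujal and Le Boudec [9]. They show that when one common action drives a large population, feedback is asymptotically no better than open-loop control. Thus qualitative convergence for independent fleets is not new. We also borrow from [9] the comparison with a limit system driven by the same random actions. The estimates in [9] concern a fixed finite state space and contain a Grönwall factor exponential in the horizon. Recent work gives rates for mean-field control [10] and for its robust version under common noise [11]. These works allow interacting agents, which we do not. For non-interacting agents, our bounds are uniform over state spaces and depend on the horizon only through $B$. We know of no earlier sharp bound of this kind, or of the exponential separation between the two types of fleet.

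Several proof ideas come from elsewhere. Change-of-measure bounds on the bias caused by adaptivity are due to Russo and Zou [12] and Xu and Raginsky [13]. Removing horizon factors through variances is familiar from horizon-free reinforcement learning [14]. Our entropy argument is a causal variant of the pinning, or correlation rounding, lemma [15, 16]. The lower bound for coordinated fleets starts from a coordinate that is favorable for every sample by chance, as in [17].

## 3 Linear mixture DRMDPs with a fleet of agents

Let $\mathcal S$ and $\mathcal A$ be finite, and fix an initial state $s_1$. Each mode $\phi_i(\cdot|s,a)$, $i\in[d]$, is a transition kernel. As in [1], the admissible weights at stage $h$ are
$$\Theta_h=\{\theta\in\Delta^{d-1}:D(\theta\|\theta_h^0)\le\rho\},$$
where $\rho>0$ and $D$ is the TV, KL or $\chi^2$ divergence. These sets are convex and compact. We assume that the return $R=\sum_hr_h(s_h,a_h)$ lies in $[0,1]$. For stage rewards in $[0,1]$, divide by $H$.

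Policies may be randomized and history-dependent. Let $J(\pi,\theta)$ be the expected return of $\pi$ under a fixed weight sequence $\theta=(\theta_1,\dots,\theta_H)$. The **shared-weight value** is
$$V^\pi_{\rm sh}=\min_{\theta\in\Theta_1\times\dots\times\Theta_H}J(\pi,\theta).$$
This is the worst case over target domains that are themselves linear mixture models with admissible weights.

A **fleet** consists of $n$ agents starting at $s_1$. Stage $h$ proceeds as follows.

1. Each agent $j$ takes an action $a_h^j$.
2. Nature sees all states and actions so far and chooses one $\theta_h\in\Theta_h$.
3. Each agent independently draws a hidden mode $i\sim\theta_h$ and moves according to $\phi_i(\cdot|s_h^j,a_h^j)$.

Nature minimizes the expected average return. In an **independent fleet**, every agent runs $\pi$ on its own history with its own randomness. We call the resulting value $V_n^\pi$. Nature faces a finite-horizon MDP on joint histories, so it has a deterministic optimal strategy. In a **coordinated fleet**, a controller sees all states and chooses all actions. We call the value of this game $W_n$.

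**Proposition 3.1 (Fleet Bellman equation).** *Let $\mathcal W_{H+1}=0$ and, for $\mathbf s\in\mathcal S^n$,*
$$\mathcal W_h(\mathbf s)=\max_{\mathbf a\in\mathcal A^n}\min_{\theta\in\Theta_h}\Big\{\frac1n\sum_jr_h(s^j,a^j)+\mathbb E_\theta[\mathcal W_{h+1}(\mathbf s')\mid\mathbf s,\mathbf a]\Big\}.$$
*Then $W_n=\mathcal W_1(s_1,\dots,s_1)$. The maximizers and the minimizers each guarantee this value against every randomized, history-dependent opponent. Moreover, $W_n$ converges to $W_\infty:=\sup_nW_n$.*

### 3.1 Comparison with rectangular uncertainty sets

For $n=1$ this recursion is the robust Bellman optimality equation of [1]. So $W_1$ is the optimal robust value studied there. Likewise, $V_1^\pi$ is the robust value of a Markov policy $\pi$.

Fleet size would be irrelevant if nature chose a kernel from an ordinary $(s,a)$-rectangular set, or from a factor-rectangular set [18]. Against a Markov policy, one admissible kernel is then worst at all states simultaneously. Mixture weights lack this property. For example, suppose a random bit in the state determines which of two modes is harmful. Nature can exploit this bit for one agent, but for a fleet it can only follow the majority.

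### 3.2 The budget of nature

Our upper bounds depend on the divergence through one number.

**Lemma 3.2.** *Set $B=\rho H$ for KL and $\chi^2$ balls, and $B=\rho H\log(ed)$ for TV balls. There are $q_1,\dots,q_H\in\Delta^{d-1}$ with*
$$\sum_{h=1}^H\sup_{\theta\in\Theta_h}D_{\rm KL}(\theta\|q_h)\le B.\tag{1}$$

## 4 Theoretical guarantees

### 4.1 Independent fleets

**Theorem 4.1 (Upper bound).** *For every policy $\pi$ and every $n\ge1$,*
$$0\le V_{\rm sh}^\pi-V_n^\pi\le\min\Big\{7\sqrt{\frac Bn},\;\;8\sqrt{\frac{(1-V_n^\pi)B}{n}}+\frac{20B}{n}\Big\}.$$

The bound is uniform in $\pi$. A policy that is optimal for shared weights is therefore $7\sqrt{B/n}$-optimal for the independent fleet, and conversely. Shared weights are the appropriate model once $n\gg B$, even when nature is fully adaptive.

**Remark 4.2.** By the AM-GM inequality, the second bound implies
$$n(1-V_n^\pi)\le2n(1-V^\pi_{\rm sh})+104B.$$
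Suppose $R$ indicates success and $\pi$ fails with probability at most $\delta$ under every admissible fixed weight sequence. Then an adaptive nature causes at most $2n\delta+104B$ failures in expectation. The additive term does not grow with the fleet.

**Theorem 4.3 (Lower bound).** *Let $\rho\in(0,1]$, $H\ge3$ and $n\ge1$.*

1. *For KL and $\chi^2$ balls, there is an instance with two modes and one action such that*
$$V^\pi_{\rm sh}-V_n^\pi\ge c\min\{1,\sqrt{\rho H/n}\}.$$
2. *For TV balls with $\rho H\ge3$ and any $d\ge3$, there is an instance with $d$ modes and one action such that*
$$V^\pi_{\rm sh}-V_n^\pi\ge c\min\{1,\sqrt{\rho H\log d/n}\}.$$

In these ranges, a small accuracy $\epsilon$ therefore requires $\Theta(B/\epsilon^2)$ agents in the worst case, whenever this number is at least one. The number of modes matters for TV and not for the other two divergences.

### 4.2 Coordinated fleets

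A controller can infer past weights from the fleet's transitions and react to them, so $W_\infty$ may exceed $\sup_\pi V^\pi_{\rm sh}$. Convergence is still uniform over instances with a given budget.

**Theorem 4.4 (Upper bound).** *For every $n\ge1$,*
$$0\le W_\infty-W_n\le C\sqrt{B/\log(2n)}.$$

Thus $\exp(O(B/\epsilon^2))$ agents suffice. In contrast with Theorem 4.1, the exponential cannot be avoided.

**Theorem 4.5 (Lower bound).** *Consider KL or $\chi^2$ balls with $\rho\in(0,1]$ and $\rho H\ge C$. There is an instance with $W_\infty\ge0.9$ and*
$$W_n\le0.1\qquad\text{for all }n\le\exp\Big(\frac{c\,\rho H}{\log^3(\rho H)}\Big).$$

**Remark 4.6.** In the hard instance, nature finds a coincidence shared by all $n$ agents. Describing it takes at least $n$ bits, far more than nature's budget. Nature then repeatedly re-encodes it at half the length, paying a polylogarithmic budget each time, until it is short enough to determine the reward. The agents' actions prevent nature from starting this chain midway. In a sufficiently large fleet, the initial coincidence does not exist.

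## 5 An algorithm for shared weights

Computing $V^\pi_{\rm sh}$ is a nonconvex problem in $H(d-1)$ variables. Theorem 4.1 replaces it by robust dynamic programming on a simulated fleet.

**Algorithm 1.** The input is a Markov policy $\pi$ and an accuracy $\epsilon\in(0,1)$.

1. Set $n=\lceil49B/\epsilon^2\rceil$ and $\Theta_h'=\Theta_h\cap(\theta_h^0+\frac{\epsilon}{dH}\mathbb Z^d)$.
2. By backward induction on $(\mathcal S\times\mathcal A)^n$, compute the independent-fleet value $\widehat V$ and an optimal strategy for nature, using weights in $\Theta_h'$.
3. Simulate the fleet once against this strategy, and record the weights $\hat\theta$ that nature plays.

**Corollary 5.1.** *The output satisfies $|\widehat V-V^\pi_{\rm sh}|\le\epsilon$ and $\mathbb E\,J(\pi,\hat\theta)\le V^\pi_{\rm sh}+2\epsilon$. The number of arithmetic operations and divergence evaluations is*
$$O\big(Hnd\,(1+dH/\epsilon)^d\,(|\mathcal S||\mathcal A|)^{2n}\big).$$

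For fixed $d$, $\rho H$ and $\epsilon$, this is polynomial in $H$, $|\mathcal S|$ and $|\mathcal A|$. Methods that are exponential in the parameter dimension are exponential in $H$ here.

## 6 Discussion and conclusion

The linear mixture DRMDP and its non-rectangular counterpart are the two ends of a family indexed by the number of deployed agents. For independent agents, the worst-case transition occurs at $n\asymp B$. For coordinated agents and KL or $\chi^2$ balls, reaching the large-fleet value can take $\exp(\tilde\Theta(B))$ agents.

Some questions remain open. The exponents in Theorems 4.4 and 4.5 differ by a factor $\log^3B$, and we have not determined the best dependence on $\epsilon$ for coordinated fleets. The instance in Theorem 4.5 has very many states and modes, so faster rates may hold for small models. We have also treated $\theta^0$ as known. Combining fleets with the offline estimation problem of [1] is a natural next step.

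## Appendix A Proofs for Section 3

**Proof of Proposition 3.1.** The game has perfect information, so backward induction gives the recursion and both guarantees.

A controller with $n+n'$ agents can split them into two groups and use the optimal strategy in each. For either group, the other is only a source of randomness for nature. Hence $(n+n')W_{n+n'}\ge nW_n+n'W_{n'}$, and Fekete's lemma gives the limit. ∎

**Proof of Lemma 3.2.** For KL and $\chi^2$, take $q_h=\theta_h^0$ and use $D_{\rm KL}\le D_{\chi^2}$.

For TV, drop the stage index and put $q_i=(\theta_i^0+\rho/d)/(1+\rho)$. Write $\theta=\alpha+\beta$ with $\alpha_i=\min\{\theta_i,\theta_i^0\}$, so that $\sum_i\beta_i\le\rho$. The log-sum inequality gives
$$D_{\rm KL}(\theta\|q)\le\log(1+\rho)+\sum_i\alpha_i\log\frac{\alpha_i}{\theta_i^0}+\sum_i\beta_i\log\frac{d\beta_i}{\rho}\le\rho+0+\rho\log d.\qquad∎$$

## Appendix B Analysis of independent fleets

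### B.1 A comparison lemma

We use an abstract setting, since the lemma is applied to several systems. Let $T_{h,i}$, for $h\in[H]$ and $i\in[d]$, be Markov kernels on a finite set $\mathcal X$. Put $T_h^p=\sum_ip_iT_{h,i}$. Let $\Theta_h$ be any subsets of the simplex satisfying (1), not necessarily convex.

Particles $x^1,\dots,x^n$ start independently from a law $\mu$. At stage $h$, the weight $\theta_h\in\Theta_h$ is a deterministic function of their paths so far. Given these paths, the particles move independently by $T_h^{\theta_h}$. Define
$$\mathsf P=\frac1n\sum_j\mathrm{Law}(x^j_{H+1}),\qquad \mathsf G=\mathbb E\big[\mu T_1^{\theta_1}\cdots T_H^{\theta_H}\big].$$
Thus $\mathsf G$ is the final law of an extra particle that feels the same weights but is not watched.

**Lemma B.1.** *Let $F:\mathcal X\to[0,1]$ and $\sigma^2=\mathrm{Var}_{\mathsf P}(F)$. Then*
$$\mathsf GF-\mathsf PF\le\min\big\{7\sqrt{B/n},\;8\sigma\sqrt{B/n}+20B/n\big\}.$$

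*Proof.* We may prepend a stage whose kernels all equal $\mu$ and whose weight is fixed. This uses no budget, so we assume that all particles start at one point $x_1$.

Let $\psi(u)=-\log(1-u^2)$. On $I=[-0.45,0.45]$,
$$0<\psi''(u)=\frac{2(1+u^2)}{(1-u^2)^2}\le4.$$
We first prove that every $U:\mathcal X\to I$ satisfies
$$\psi(\mathsf GU)\le\mathsf P\psi(U)+2B/n.\tag{2}$$

*Step 1: a martingale for each fixed weight sequence.* For $p\in(\Delta^{d-1})^H$, set $w^p_{H+1}=U$ and $w_h^p=T_h^{p_h}w^p_{h+1}$. These functions take values in $I$. The function $w_h^p$ depends only on $p_h,\dots,p_H$ and is affine in each of them. Let
$$M^p=\prod_{h=1}^H\prod_{j=1}^nM^p_{h,j},\qquad M^p_{h,j}=\frac{1-w^p_{h+1}(x^j_{h+1})^2}{T_h^{\theta_h}[1-(w^p_{h+1})^2](x_h^j)}.$$
Given the paths up to stage $h$, the $n$ factors of that stage are independent with mean one. So $\mathbb EM^p=1$ for every deterministic $p$.

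*Step 2: two samples from each weight.* Given all the paths, draw labels $Y_h,Y_h'\sim\theta_h$ for $h\in[H]$, all independently. Set $\hat p_h=(e_{Y_h}+e_{Y_h'})/2$, and call the joint law $\mathbb P$.

Let $\mathbb Q$ keep the law of the paths but draw the labels from $q_h$, independently of everything else. Then $D_{\rm KL}(\mathbb P\|\mathbb Q)\le2B$ by (1), and $\mathbb E_{\mathbb Q}M^{\hat p}=1$ by Step 1. Lemma D.1(a) gives
$$\mathbb E_{\mathbb P}\log M^{\hat p}\le2B.\tag{3}$$

*Step 3: the variances cancel.* Fix $h$ and $j$. Under $\mathbb P$, condition on all paths and on the labels after stage $h$. This fixes the function $w=w^{\hat p}_{h+1}$. Let $\bar w$ and $v$ be its mean and variance under $T_h^{\theta_h}(\cdot|x_h^j)$. The denominator of $M^{\hat p}_{h,j}$ is $1-\bar w^2-v$, and
$$-\log(1-\bar w^2-v)\ge\psi(\bar w)+v.$$
On the other hand,
$$w_h^{\hat p}(x_h^j)=\tfrac12\big(T_{h,Y_h}w(x_h^j)+T_{h,Y'_h}w(x_h^j)\big)$$
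has conditional mean $\bar w$. By the law of total variance, its conditional variance is at most $v/2$. This is where two labels are needed. Since $\psi''\le4$, the conditional mean of $\psi(w_h^{\hat p}(x_h^j))$ is at most $\psi(\bar w)+v$. Therefore
$$\mathbb E\log M^{\hat p}_{h,j}\ge\mathbb E\,\psi\big(w_h^{\hat p}(x_h^j)\big)-\mathbb E\,\psi\big(w_{h+1}^{\hat p}(x_{h+1}^j)\big).$$
Summing over $h$ and $j$ and using (3), we obtain
$$\mathbb E\,\psi(w_1^{\hat p}(x_1))-\mathsf P\psi(U)\le2B/n.$$
Given the paths, the $\hat p_h$ are independent with means $\theta_h$. Hence $\mathbb Ew_1^{\hat p}(x_1)=\mathsf GU$, and Jensen's inequality proves (2).

*Step 4: the test function.* Assume $\Delta=\mathsf GF-\mathsf PF\ge0$, as otherwise there is nothing to prove. For $\lambda\in(0,1/5]$, take $U=\frac14+\lambda(F-\mathsf PF)$. Since $\psi'(1/4)\ge1/2$ and $0\le\psi''\le4$,
$$\psi(\mathsf GU)\ge\psi(\tfrac14)+\lambda\Delta/2,\qquad\mathsf P\psi(U)\le\psi(\tfrac14)+2\lambda^2\sigma^2.$$
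With $y=\sqrt{B/n}$, inequality (2) gives $\Delta\le4\lambda\sigma^2+4y^2/\lambda$. The choice $\lambda=\min\{1/5,y/\sigma\}$ yields $\Delta\le8\sigma y+20y^2$.

Because $\sigma\le1/2$, this is at most $7y$ when $y\le0.15$. For larger $y$, we have $\Delta\le1<7y$. ∎

### B.2 Proof of Theorem 4.1

Nature can play any fixed weight sequence, so $V_n^\pi\le V_{\rm sh}^\pi$.

Now fix a deterministic optimal strategy of nature. Apply Lemma B.1 with the history $(s_1,a_1,\dots,s_h,a_h)$ as the particle's position at stage $h$. The kernel $T_{h,i}$ draws the next state from $\phi_i$ and, if $h<H$, the next action from $\pi$. For $F=R$,
$$\mathsf PF=V_n^\pi,\qquad\mathsf GF=\mathbb E\,J(\pi,\theta)\ge V_{\rm sh}^\pi,\qquad\sigma^2\le1-V_n^\pi.\qquad∎$$

### B.3 Proof of Theorem 4.3

A state is a pair $(z,\xi)$, where $z$ is an integer counter capped at $\pm H$ and $\xi\in\{-1,0,1\}^d$. The initial state is $(0,0)$. Mode $i$ adds $\xi_i$ to $z$ and draws a fresh vector $\xi$. The only reward is $r_H=(1+\sin\omega z)/2$, with $\omega$ chosen below. The final counter $Z$ is a sum of $H'=H-2\ge H/3$ increments.

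- **KL and $\chi^2$.** Take $d=2$ and $\theta^0=(\frac12,\frac12)$. Fresh vectors consist of two independent uniform signs.
- **TV.** Take $\theta^0=e_d$. Fresh vectors consist of $d-1$ independent uniform signs, followed by $\xi_d=0$.

Under any fixed weight sequence, the increments are independent and symmetric. So $V_{\rm sh}^\pi=1/2$.

Against a fleet, let $i^*$ be the first sign coordinate minimizing the current sum $\sum_j\xi_i^j$. For KL and $\chi^2$, nature plays $(1-\sqrt\rho)\theta^0+\sqrt\rho\,e_{i^*}$, whose $\chi^2$ divergence is $\rho$. For TV, it plays $(1-\rho)e_d+\rho e_{i^*}$.

A given agent's increments are then i.i.d. Each is nonzero with some probability $p$ and has mean $-p\gamma$. By exchangeability of the agents, with $\gamma_{n,m}$ as in Lemma D.2,
$$(p,\gamma)=(1,\sqrt\rho\,\gamma_{n,2})\ \text{ for KL and }\chi^2,\qquad(p,\gamma)=(\rho,\gamma_{n,d-1})\ \text{ for TV}.$$
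In both cases $pH'\ge1$. Set $\omega=\frac12\min\{(pH')^{-1/2},(pH'\gamma)^{-1}\}\le\frac12$. Then
$$-\mathbb E\sin\omega Z=\mathrm{Im}\,\zeta^{H'},\qquad\zeta=1-p+p\cos\omega+\mathrm i\,p\gamma\sin\omega.$$
We have $|\zeta|\le1$ and $\mathrm{Re}\,\zeta\ge1-1/(8H')$. It follows that $|\zeta|^{H'}\ge7/8$ and
$$p\gamma\omega/2\le\arg\zeta\le\tfrac87p\gamma\omega\le\tfrac{4}{7H'}.$$
Using $\sin x\ge0.6x$ on $[0,1]$, we get
$$\mathrm{Im}\,\zeta^{H'}\ge\tfrac14H'p\gamma\omega=\tfrac18\min\{1,\gamma\sqrt{pH'}\}.$$
Hence $V_{\rm sh}^\pi-V_n^\pi\ge\frac1{16}\min\{1,\gamma\sqrt{pH'}\}$. Lemma D.2 gives both claims. ∎

### B.4 Proof of Corollary 5.1

Let $\delta=\epsilon/(dH)$ and $\theta\in\Theta_h$. Round each coordinate of $\theta-\theta_h^0$ toward zero to a multiple of $\delta$. Then shrink whichever of the positive and negative parts is larger, in steps of $\delta$, until the coordinates sum to zero. The result is within $d\delta$ of $\theta$ in TV.

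Each of the three divergences is a sum of convex functions of single coordinates, minimized at the nominal values. For KL, use the terms $x\log(x/y)-x+y$. So the rounded point lies in $\Theta_h'$.

By coupling the modes, the shared-weight value $V'$ for the sets $\Theta_h'$ lies in $[V_{\rm sh}^\pi,V_{\rm sh}^\pi+\epsilon]$. Lemma B.1 gives
$$\widehat V\le V'\le\mathbb E\,J(\pi,\hat\theta)\le\widehat V+\epsilon,$$
which implies both guarantees.

Finally, $|\Theta_h'|\le(1+dH/\epsilon)^d$. For each stage and each weight there are $(|\mathcal S||\mathcal A|)^{2n}$ transition probabilities, and each costs $O(nd)$ operations. ∎

## Appendix C Analysis of coordinated fleets

### C.1 Proof of Theorem 4.4

Fix an integer $K\ge1$. Consider a single agent that, after each stage $h$, is shown $K$ extra labels drawn independently from $\theta_h$. Its own mode remains hidden. Let $J_K(\pi,\theta)$ be its expected return, and let
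$$v_K=\max_\pi\min_{\theta\in\prod_h\Theta_h}J_K(\pi,\theta).$$
There are finitely many deterministic policies, and randomized policies are mixtures of them. By the minimax theorem, there is a law $\nu$ on $\prod_h\Theta_h$ such that
$$\mathbb E_{\theta\sim\nu}J_K(\pi,\theta)\le v_K\quad\text{for all }\pi.\tag{4}$$

*Step 1: a lower bound on $W_n$.* Fix nature's optimal strategy from Proposition 3.1. The controller can compute the weights that this strategy plays. It can therefore draw $K$ private labels for each agent after each stage, and let each agent independently run a policy attaining $v_K$.

Include the labels and the policy's random seed in each particle's position. The kernel is then a mixture of modes indexed by $[d]^{K+1}$, with weight $\theta_h^{\otimes(K+1)}$. These weights satisfy (1) with references $q_h^{\otimes(K+1)}$ and budget $(K+1)B$. The expected average return is at most $W_n$, so Lemma B.1 gives
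$$W_n\ge v_K-7\sqrt{(K+1)B/n}.\tag{5}$$

*Step 2: choosing a number of labels.* Draw $\theta\sim\nu$. Given $\theta$, draw independent label sequences $Y^1,\dots,Y^{K+1}$ from $\theta_1\otimes\dots\otimes\theta_H$. For $k\in[K]$, define
$$\bar\theta^k_h=\mathbb E[\theta_h\mid Y^{\le k}_{\le h}].$$
This vector lies in $\Theta_h$ by convexity. It is also the conditional law of $Y_h^{k+1}$ given $Y^{\le k}_{\le h}$.

Let $\mathbb P_k$ be the law of $(Y^{\le k},Y^{k+1})$. Let $\mathbb P_k'$ keep the law of $Y^{\le k}$ and, given it, draw the last sequence from $\bigotimes_h\bar\theta_h^k$. Then
$$\delta_k:=D_{\rm KL}(\mathbb P_k\|\mathbb P_k')=\sum_h\mathrm{Ent}(Y_h^{k+1}\mid Y^{\le k}_{\le h})-\mathrm{Ent}(Y^{k+1}\mid Y^{\le k}).$$
Put $b_k=\mathrm{Ent}(Y^{\le k})/k$. The chain rule, applied stage by stage, gives
$$kb_k=\sum_h\sum_{j\le k}\mathrm{Ent}(Y_h^j\mid Y^{\le k}_{<h},Y_h^{<j})\ge k\sum_h\mathrm{Ent}(Y_h^{k+1}\mid Y^{\le k}_{\le h}).$$
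For the inequality, replace $Y_h^j$ by $Y_h^{k+1}$, which preserves the joint law with the conditioning variables, and then condition on more. Also $\mathrm{Ent}(Y^{k+1}\mid Y^{\le k})=(k+1)b_{k+1}-kb_k$. Hence $\delta_k\le(k+1)(b_k-b_{k+1})$.

Since $b_{K+1}\ge\mathrm{Ent}(Y^1\mid\theta)$, summing gives
$$\sum_{k=1}^K\frac{\delta_k}{k+1}\le\mathrm{Ent}(Y^1)-\mathrm{Ent}(Y^1\mid\theta)\le\mathbb E\sum_hD_{\rm KL}(\theta_h\|q_h)\le B.$$
So some $k\in[K]$ has $\delta_k\le B/\log(1+K/2)$. Fix this $k$.

*Step 3: an upper bound on every $W_N$.* Against $N$ agents, let nature draw $Y^{\le k}$ independently of the fleet and play $\bar\theta_h^k$ at stage $h$. Fix the controller's optimal strategy and an agent $j$.

Define a single-agent policy $\pi^j$ that takes the role of agent $j$ and simulates the controller and the other agents. After stage $h$, it computes $\bar\theta^k_h$ from its first $k$ extra label sequences and uses this weight for the simulated transitions. Its action at stage $h$ uses only labels from earlier stages, so the policy is admissible.

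Let $F(y,x)\in[0,1]$ be the expected return of $\pi^j$ when those extra labels are fixed to $y$ and its own modes are fixed to $x$. The expected return of agent $j$ in the fleet is $\mathbb P_k'F$. By (4), $\mathbb P_kF\le v_K$. Applying Lemma D.1(b) and averaging over $j$,
$$W_N\le v_K+\sqrt{\frac{B}{2\log(1+K/2)}}.$$
Take the supremum over $N$, combine with (5), and choose $K=\lceil\sqrt n\rceil$. ∎

### C.2 Proof of Theorem 4.5

**Parameters.** Let $\tau\ge1$ be a number of phases, and let $g$ be the least power of two with $2^g\ge20\tau$. Set
$$m=8g,\qquad\eta=m^{-2m},\qquad\kappa=\frac\rho{2m},\qquad\ell=\Big\lceil\frac{2\log(1/\eta)}{\kappa}\Big\rceil.$$
Note that $m\ge64$.

For $0\le t\le\tau$, let $\mathbb F_t$ be the field with $m^{2^{\tau-t}}$ elements, and fix a subset $E_t\subseteq\mathbb F_t$ of size $m$. The *points* of level $t$ form the set $\mathcal O_t=E_t\times\mathbb F_t$. We treat different levels as disjoint.

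A *curve* of level $t$ is the graph over $E_t$ of a polynomial of degree less than $m/2$. It has $m$ points, and any $m/2$ points lie on at most one curve. For $t\ge1$ there are $|\mathbb F_t|^{4g}$ curves, while
$$|\mathcal O_{t-1}|^g=(m|\mathbb F_t|^2)^g\le|\mathbb F_t|^{3g}.$$
We can therefore fix an injection $\Gamma_t$ from $g$-tuples of points of level $t-1$ to curves of level $t$.

**The instance.** A mode is a subset $Z$ of $\mathcal O=\mathcal O_1\cup\dots\cup\mathcal O_\tau$. At every stage, the nominal weight includes each point in $Z$ independently with probability $\kappa$. An action is a *list* $L\subseteq\mathcal O$ with $|L|\le m^2$.

The first transition ignores the mode. It gives the agent a set $A_0\subseteq\mathcal O_0$ containing each point independently with probability $\eta$. Each phase $t=1,\dots,\tau$ then has two parts.

1. *Sieve, $\ell$ stages.* The agent starts with the set $\mathcal O_t$. At each stage, its mode $Z$ is removed from this set, and its action is ignored. Call the result $\tilde A_t$.
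2. *Decision, one stage.* The agent submits a list $L$. It is *blocked* if some tuple $o\in\mathcal O_{t-1}^g$ has an entry in $A_{t-1}$ and satisfies $|L\cap\Gamma_t(o)|\ge m/2$. If it is blocked, $A_t=\tilde A_t$. Otherwise $A_t=\tilde A_t\setminus L$.

A final stage pays reward $1$ if $A_\tau$ is empty, and there are no other rewards. The state stores the clock, the previous set and the current set. This is a linear mixture DRMDP with horizon $H_0=\tau(\ell+1)+2$.

**Small fleets.** Suppose $n\le2^\tau/(2m)$. Each of the $m^{1+2^\tau}$ points of $\mathcal O_0$ independently belongs to all $n$ initial sets with probability $\eta^n\ge m^{-2^\tau}$. So a common point $u$ exists except with probability $e^{-m}$. Nature sets $o_0=(u,\dots,u)$.

In phase $t$, let $\Lambda_t=\Gamma_t(o_{t-1})$. During the sieve, nature plays the nominal weight conditioned on $Z\cap\Lambda_t=\emptyset$. Its $\chi^2$ divergence is
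$$(1-\kappa)^{-m}-1\le(1-\rho/2)^{-1}-1\le\rho,$$
so it belongs to both the $\chi^2$ ball and the KL ball. At other stages nature plays the nominal weight. After the decision stage, it draws $o_t$ as $g$ independent uniform points of $\Lambda_t$.

Call an agent *held at $t$* if some entry of $o_t$ lies in its set $A_t$. All agents are held at $0$. Consider an agent held at $t-1$. We have $\Lambda_t\subseteq\tilde A_t$, and either the agent is blocked or $|L\cap\Lambda_t|<m/2$. In both cases more than half of $\Lambda_t$ remains in $A_t$. The agent is therefore held at $t$ with conditional probability at least $1-2^{-g}$.

An agent held at $\tau$ earns nothing. Hence
$$W_n\le e^{-m}+\tau2^{-g}\le0.1.$$

**Large fleets.** Consider $N$ agents. Let $f_t(u)$ be the fraction of agents with $u\in\tilde A_t$, and let $f_0(u)$ be the fraction with $u\in A_0$. The controller gives every agent the same list $L_t$, consisting of the $m^2$ points of $\mathcal O_t$ with the largest $f_t$. Fix any strategy of nature in the KL ball, which contains the $\chi^2$ ball.

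For $u\in\mathcal O_t$, let $\kappa_i(u)$ be the probability that $u\in Z$ under the weight played at the $i$-th sieve stage of phase $t$. The nominal weight is a product measure, so Lemma D.1(c) gives
$$\sum_{u\in\mathcal O_t}\mathrm{kl}(\kappa_i(u)\|\kappa)\le\rho,$$
where $\mathrm{kl}$ is the Bernoulli divergence.

Call $u$ *favored* if $\sum_i\kappa_i(u)<\kappa\ell/2$. For $x\le\kappa$ we have $\mathrm{kl}(x\|\kappa)\ge(\kappa-x)^2/(2\kappa)$. By convexity, a favored point has $\sum_i\mathrm{kl}(\kappa_i(u)\|\kappa)\ge\kappa\ell/8$. So on every sample path, each phase has at most $8\rho/\kappa=16m\le m^2$ favored points.

Each sieve stage multiplies the fraction of agents retaining $u$ by $1-\kappa_i(u)$, up to an additive error with second moment at most $1/N$. Thus
$$\mathbb E\Big|f_t(u)-\prod_{i=1}^\ell(1-\kappa_i(u))\Big|\le\frac{\ell}{\sqrt N}.$$
If $u$ is not favored, the product is at most $e^{-\kappa\ell/2}\le\eta$.

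The number of points does not depend on $N$. By Markov's inequality and a union bound, the following event has probability tending to one as $N\to\infty$, uniformly over nature's strategies:

- $f_0(u)\le2\eta$ for every $u\in\mathcal O_0$;
- $f_t(u)\le2\eta$ for every $t\ge1$ and every $u\in\mathcal O_t$ that is not favored.

We work on this event. At most $m^2$ points of level $t\ge1$ have $f_t(u)>2\eta$, so all of them lie in $L_t$.

At most $\binom{m^2}{m/2}\le m^m$ tuples $o$ satisfy $|L_t\cap\Gamma_t(o)|\ge m/2$. Together they have at most $gm^m$ entries. An agent that is first blocked in phase $t$ has one of these entries in $A_{t-1}$. For such an agent, either $t=1$ or $A_{t-1}=\tilde A_{t-1}\setminus L_{t-1}$. Each entry therefore accounts for at most a fraction $2\eta$ of the fleet. The fraction of agents that are ever blocked is at most
$$2\eta\,\tau g\,m^m=2\tau g\,m^{-m}\le0.1.$$
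Since $|\mathcal O_\tau|=m^2$, we have $L_\tau=\mathcal O_\tau$. Every agent that is never blocked earns $1$. Letting $N\to\infty$ gives $W_\infty\ge0.9$.

**Choice of $\tau$.** We have $\rho\ell\le8m^2\log m+1$ and $m=O(\log(2\tau))$. Hence $\rho H_0=O(\tau\log^3(2\tau))$. Take $\tau=\lfloor c\rho H/\log^3(\rho H)\rfloor$ with $c$ small. When $\rho H$ is large, $H_0\le H$, and we pad the instance with idle stages. Also $2^\tau/(2m)\ge2^{\tau/2}$ for large $\tau$, which gives the stated range of $n$. ∎

## Appendix D Auxiliary lemmas

**Lemma D.1 (Standard information inequalities).** *Let $P$ and $Q$ be laws on a finite set.*

*(a) (Donsker–Varadhan.) For every real function $f$, $Pf\le D_{\rm KL}(P\|Q)+\log Qe^f$.*

*(b) (Pinsker.) If $0\le f\le1$, then $|Pf-Qf|\le\sqrt{D_{\rm KL}(P\|Q)/2}$.*

*(c) If $Q=\bigotimes_iQ_i$ and $P$ has marginals $P_i$, then $\sum_iD_{\rm KL}(P_i\|Q_i)\le D_{\rm KL}(P\|Q)$.*

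The next estimate is also standard. We include a proof for completeness.

**Lemma D.2.** *Let $\Sigma_1,\dots,\Sigma_m$ be independent sums of $n$ independent uniform signs, where $m\ge2$. Then*
$$\gamma_{n,m}:=\frac1n\mathbb E\max_i\Sigma_i\ge c\min\{1,\sqrt{\log m/n}\}.$$

*Proof.* By the Paley–Zygmund inequality and symmetry, a sum of $b$ uniform signs is at least $\sqrt b/2$ with probability at least $3/32>1/11$.

Let $k=\min\{n,\lceil\log_{11}m\rceil\}$, and split the $n$ signs into $k$ blocks of length at least $n/(2k)$. Then
$$\Pr\big(\Sigma_i\ge\sqrt{nk/8}\big)\ge11^{-k}\ge\frac1{11m}.$$
With probability at least $\frac12(1-e^{-1/22})$, this event occurs for some $i\ge2$ and also $\Sigma_1\le0$. The variable $\max_i\Sigma_i-\Sigma_1$ is nonnegative and has mean $n\gamma_{n,m}$. Hence $n\gamma_{n,m}\ge c\sqrt{nk}$. ∎
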